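\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\iprod}[1]{\langle#1\rangle}
\newcommand{\cost}{\mathrm{cost}}

\title{List Decodable Regression via Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

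\begin{abstract}
In list-decodable linear regression, only a $\beta$-fraction of the examples follow a linear function, with mean squared error $\sigma^2$. The task is to find a short list containing an approximation to that function. Raghavendra and Yau gave an efficient algorithm for certifiably anticoncentrated covariates. We give a short, self-contained proof of their theorem, in two parts.
\begin{itemize}
\item \emph{Regression:} We relax a facility location problem whose facilities are linear functions. One exchange argument shows that the relaxation serves most inliers with small error. It replaces Frobenius minimization and the constraints on moments, noise and cardinality. One program refines all current candidates together, so the list does not grow when the procedure is iterated.
\item \emph{Anticoncentration:} A Taylor polynomial of $2(1-\cos t)/t^2$ certifies the anticoncentration of the Gaussian.
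\end{itemize}
The proof also gives more. The algorithm is deterministic, the list has length at most $2/\beta$, the error is $O(\sigma/\beta)$, and the hypotheses on fourth moments are not needed.
\end{abstract}

\tableofcontents

\section{Introduction}

Estimation in high dimensions becomes hard when an adversary controls part of the data. Efficient estimators that tolerate a small fraction of outliers were found in \cite{DKKLMS16,LRV16}. Once the outliers are a majority, they can imitate several models at the same time, and the most one can ask for is a short list of hypotheses that includes a good one.

We consider this question for linear regression. The input consists of labelled examples $\{(X_i,y_i)\}_{i\in[N]}$ in $\R^d\times\R$. On an unknown set $S$ of $\beta N$ \emph{inliers}, an unknown vector $\hat\ell$ predicts the labels with mean squared error at most $\sigma^2$. Nothing is assumed about the other examples.

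The main theorem of Raghavendra and Yau \cite[Theorem 1.1]{RY19} finds a list of length $O((\norm{\hat\ell}/\sigma)^{\log 1/\beta})$ that contains a vector within $O(\sigma/\beta^{3/2})$ of $\hat\ell$. The running time is $(\norm{\hat\ell}/\sigma)^{\log1/\beta}N^{O(1/\beta^4)}$. The theorem assumes bounds on the fourth moments of the covariates and of the noise. It also assumes that, for $K=O(1/\beta^4)$ and a small enough $\varepsilon$,
\begin{equation}\label{eq:moments}
\bigl\lVert \E_{i\in S}X_i^{\otimes k}-\E_{X\sim\cD}X^{\otimes k}\bigr\rVert_2\le\varepsilon
\qquad(1\le k\le K).
\end{equation}
Here $\cD$ is the standard Gaussian, or another distribution whose anticoncentration has a sum-of-squares (SoS) proof. This last assumption is stated just after their theorem, and their proof uses it as a certificate for the inliers. Some such assumption is necessary, as the case $X_i=0$ shows. Their algorithm, like ours, is given $\beta$, $\sigma$ and a bound on $\norm{\hat\ell}$.

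\paragraph{Our Results.}
We give a simple proof of a stronger statement. Its first hypothesis is the certificate of \cite{RY19}, which we recall in Definition~\ref{def:anti}.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm with the following guarantee. It receives examples $\{(X_i,y_i)\}_{i\in[N]}$, numbers $\beta,\eta\in(0,1]$ and $\sigma,\rho_0>0$, and an even integer $D\ge4$. Suppose that for some set $S\subseteq[N]$ of size $\beta N$ and some $\hat\ell$ with $\norm{\hat\ell}\le\rho_0$,
\begin{enumerate}
\item the points $\{X_i\}_{i\in S}$ are $(\eta,10^{-5}\beta,D)$-anticoncentrated, and
\item $\E_{i\in S}\,(y_i-\iprod{\hat\ell,X_i})^2\le\sigma^2$.
\end{enumerate}
Then the algorithm outputs at most $2/\beta$ vectors, one of which is within $100\sigma/\eta$ of $\hat\ell$. It solves at most $\log_2(1+\rho_0/\sigma)$ semidefinite programs. Its running time is $N^{O(D)}$ times a fixed polynomial in the bit length of the input.
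\end{theorem}

\begin{corollary}\label{cor:gauss}
There are $K=O(1/\beta^2)$ and $\varepsilon=e^{-O(1/\beta)}$ for which the first hypothesis can be replaced by \eqref{eq:moments} with $\cD=\cN(0,I_d)$. The error is then $O(\sigma/\beta)$, and $D=O(1/\beta^2)$. Independent Gaussian inliers satisfy this condition with probability $0.99$ once $N\ge(2d/\beta)^{O(1/\beta^2)}$.
\end{corollary}

Theorem~\ref{thm:main} covers the whole class of distributions in \cite{RY19}. By their definition, a large sample from a $(C,D(\cdot))$-SoS-anticoncentrated distribution is $(\eta,C\eta,D(\eta))$-anticoncentrated with high probability. So we can take $\eta=\Theta(\beta)$, as they do, and the degree is $O(1/\beta^4)$ when $D(\eta)=O(1/\eta^4)$. For distributions that meet their sufficient condition for anticoncentration, Lemma~\ref{lem:transfer} derives the certificate from \eqref{eq:moments} alone.

Our list is also within their bound, for $\rho_0=\norm{\hat\ell}$. If $\rho_0<100\sigma$ it consists of the vector $0$, and otherwise $2/\beta\le2(\rho_0/\sigma)^{\log1/\beta}$. We do not treat their second result, on mean estimation.

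The shortest earlier route to the theorem that we know combines the concurrent work of Karmalkar, Klivans and Kothari \cite{KKK19}, which handles one scale, with the iteration over scales in \cite{RY19}. We keep the \emph{votes} of \cite{KKK19} and the halving of the radius from \cite{RY19}. The proof is simpler than that route in three places.
\begin{enumerate}
\item Both papers describe \emph{one} plausible set of inliers by polynomial constraints. They then minimize a strictly convex function, and show by a perturbation argument that this spreads the solution over all such sets. We do not normalize the pseudoexpectation, and charge for its mass in a linear objective. The data appear only in this objective. One exchange then controls both the coverage of the inliers and the noise (Lemma~\ref{lem:exchange}).
\item The iteration in \cite{RY19} is a tree of recursive calls, and the list multiplies at each level. We observe that a candidate can mislead only a few inliers per unit of mass, however far it is from $\hat\ell$ (Lemma~\ref{lem:votes}). All candidates can therefore share one program, and the algorithm is a single deterministic loop.
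\item The Gaussian certificate comes from interpolation estimates in \cite{RY19} and from approximation theory in \cite{KKK19}. Ours needs the Taylor series of the cosine and one Gaussian moment (Lemma~\ref{lem:gauss}).
\end{enumerate}
The only results we quote are the classical description of nonnegative univariate polynomials and the ellipsoid method.

\paragraph{Related Work.}

\paragraph{List Decodable Learning.}
The model goes back to Balcan, Blum and Vempala \cite{BBV08} and to Charikar, Steinhardt and Valiant \cite{CSV17}. The latter analyze a regularized SDP by comparing its optimum with a solution in which all inliers are moved to the true parameter. Our exchange is an argument of the same kind. Our objective is modelled on facility location with penalties, studied by Charikar, Khuller, Mount and Narasimhan \cite{CKMN01}. The greedy deletion of heavy balls that ends each of our rounds is standard, and versions of it appear in \cite{CKMN01,RY19}. The votes of \cite{KKK19} build on work of Kothari and Steurer on mean estimation.

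\paragraph{Linear Regression.}
For $\norm{\hat\ell}\le1$, the algorithm of \cite{KKK19} returns $O(1/\beta)$ vectors with error $\sigma/\beta+\xi$. The exponent of its running time is polynomial in $1/\xi$, so it does not by itself give the theorem of \cite{RY19}. Bakshi and Kothari \cite{BK21} make this exponent logarithmic in $1/\xi$, with a longer list. Ivkov and Kothari \cite{IK22} obtain time polylogarithmic in $1/\xi$ and a list of length $\beta^{-\mathrm{poly}(1/\beta)}$, by way of covariance estimation. For regression from batches \cite{DKKLP25} and for mixtures of regressions \cite{CQW27}, the list is kept short during an iteration by a separate pruning procedure. Diakonikolas et al.\ \cite{DKPPS21} show that lists of length $\mathrm{poly}(1/\beta)$ must have error $\Omega(\sigma/(\beta\sqrt{\log1/\beta}))$. They also prove a statistical query lower bound of $d^{\Omega(1/\sqrt\beta)}$.

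\paragraph{Anticoncentration.}
The reduction of the Gaussian certificate to a univariate inequality is from \cite{RY19,KKK19}. Certificates of degree about $1/\eta^2$ are already known \cite{BK21,DHKK20}, so our contribution here is only the short construction. Taylor expansion of a function with compactly supported Fourier transform is a familiar way to use matching moments; see Kane, Nelson and Woodruff \cite{KNW10}. Certificates without rotational symmetry are studied in \cite{BKRTV24}.

\section{Preliminaries}

\subsection{Sum-of-Squares Toolkit}

\paragraph{Pseudoexpectations.}
We use polynomials in $w=(w_1,\dots,w_N)$ and $\ell=(\ell_1,\dots,\ell_d)$, always reduced modulo the relations $w_i^2=w_i$. In particular $w_i$ and $1-w_i$ are squares. We write $B(c,\rho)$ for the closed Euclidean ball with center $c$ and radius $\rho$.

\begin{definition}
A degree-$D$ \emph{pseudoexpectation on $B(c,\rho)$} is a linear functional $\pE$ on polynomials of degree at most $D$ such that
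\[
\pE[q^2]\ge0\quad\text{if }\deg q\le D/2,
\qquad
\pE\bigl[q^2(\rho^2-\norm{\ell-c}^2)\bigr]\ge0\quad\text{if }\deg q\le D/2-1.
\]
We call $\pE[1]$ its \emph{mass}. We do not require the mass to be $1$.
\end{definition}

These functionals form a convex cone, described by two semidefinite constraints of size $(N+d)^{O(D)}$. The cone contains evaluation at any point of $\{0,1\}^N\times B(c,\rho)$. The first condition gives the Cauchy--Schwarz inequality $\pE[pq]^2\le\pE[p^2]\,\pE[q^2]$ for $p,q$ of degree at most $D/2$.

\paragraph{Certifiable Anticoncentration.}
On the unit ball $B(0,1)$ we call the vector variable $v$.

\begin{definition}\label{def:anti}
The points $\{X_i\}_{i\in S}$ are \emph{$(\eta,\tau,D)$-anticoncentrated} if every degree-$D$ pseudoexpectation on $B(0,1)$ satisfies
\begin{equation}\label{eq:anti}
\sum_{i\in S}\pE\bigl[w_i\norm v^2\bigr]\le\frac1{\eta^2}\sum_{i\in S}\pE\bigl[w_i\iprod{X_i,v}^2\bigr]+\tau|S|\,\pE[1].
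\end{equation}
\end{definition}

This is the inequality of \cite[Definition 8.2]{RY19} at radius $1$. That definition asks for a degree-$D$ SoS proof of it from $w_i^2=w_i$ and $\norm v^2\le1$. We use only the consequence for pseudoexpectations.

\paragraph{Univariate Inequalities.}
The following classical fact is needed only in Section~\ref{sec:anti}.

\begin{fact}[{see \cite[Section 1.21]{Sze75}}]\label{fact:uni}
A univariate polynomial that is nonnegative on $\R$ is a sum of squares. A polynomial of degree $2n+1$ that is nonnegative on $[0,1]$ can be written as $xA(x)+(1-x)A'(x)$, where $A$ and $A'$ are sums of squares of polynomials of degree at most $n$.
\end{fact}

\subsection{Organization}

Section~\ref{sec:overview} describes one round of the algorithm and derives its guarantee from two lemmas. Section~\ref{sec:iterate} iterates the round and proves Theorem~\ref{thm:main}. The two lemmas are proved in Sections~\ref{sec:exchange} and~\ref{sec:round}. Section~\ref{sec:anti} constructs the Gaussian certificate and proves Corollary~\ref{cor:gauss}. Appendix~\ref{app:num} deals with numerical accuracy.

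\section{Technique Overview: Regression as Facility Location}\label{sec:overview}

Until the end of Section~\ref{sec:round} we assume the hypotheses of Theorem~\ref{thm:main}. Put
\[
M=\beta N,\qquad \tau=10^{-5}\beta,\qquad r_i(\ell)=y_i-\iprod{\ell,X_i}.
\]
A round starts from a finite list $\cL\subset\R^d$ and a radius $\rho$ such that
\begin{equation}\label{eq:invariant}
\rho\ge100\sigma/\eta\qquad\text{and}\qquad\hat\ell\in B(c^*,\rho)\ \text{ for some }c^*\in\cL.
\end{equation}
Its purpose is to find a short list for which the second condition holds with $\rho/2$ in place of $\rho$.

Think of linear functions as facilities and of examples as clients. We may open any $\ell$ in one of the balls $B(c,\rho)$, at a price of $\sigma^2M$. Example $i$ either pays $r_i(\ell)^2$ to be served by an open $\ell$, or pays a penalty of $12\sigma^2$. A facility and its set of clients form a point $(w,\ell)$, so a solution is a sum of point evaluations. We relax such sums to pseudoexpectations.

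\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\textbf{Inputs:} the examples, a list $\cL$ and a radius $\rho$.\;
\textbf{Variables:} a degree-$D$ pseudoexpectation $\pE_c$ on $B(c,\rho)$ for each $c\in\cL$.\;
Write $\pE=\sum_{c\in\cL}\pE_c$ and $\cost_i=\pE[w_i\,r_i(\ell)^2]+12\sigma^2\,(1-\pE[w_i])$.\;
\textbf{Minimize} $\ \sigma^2M\,\pE[1]+\sum_{i=1}^N\cost_i\ $ subject to $\ \pE[w_i]\le1$ for all $i\in[N]$.\;
\textbf{Return} a feasible solution whose value is within $\sigma^2M$ of the optimum.\;
\caption{FacilityLocationSDP}\label{alg:sdp}
\end{algorithm}
\medskip

The inliers can always leave their facilities and open $\hat\ell$ together. This forces the solution to serve them well.

\begin{lemma}[Exchange]\label{lem:exchange}
Under \eqref{eq:invariant}, the output of Algorithm~\ref{alg:sdp} satisfies
\[
\pE[1]\le\frac{13}\beta,\qquad
\sum_{i\in S}\pE[w_i]\ge\frac{3M}4,\qquad
\sum_{i\in S}\pE\bigl[w_i\iprod{X_i,\ell-\hat\ell}^2\bigr]\le8\sigma^2M.
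\]
\end{lemma}

In each ball, an example votes for the average of the facilities that serve it there. Formally, every pair $(i,c)$ with $\pE_c[w_i]>0$ casts the \emph{vote} $u_{ic}$ with \emph{weight} $p_{ic}$, where
\[
p_{ic}=\pE_c[w_i],\qquad u_{ic}=\pE_c[w_i\ell]/p_{ic}\in\R^d.
\]
The constraints $\pE[w_i]\le1$ bound the total weight by $N$. By anticoncentration, a facility far from $\hat\ell$ can serve only a few inliers well. Since few facilities are open, most inliers vote correctly.

\begin{lemma}[Votes]\label{lem:votes}
Under \eqref{eq:invariant}, the votes in $B(\hat\ell,\rho/8)$ have total weight at least $M/2$.
\end{lemma}

We prove the lemmas in Sections~\ref{sec:exchange} and~\ref{sec:round}. It remains to locate this cluster of votes.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\textbf{Inputs:} the weighted votes and the radius $\rho$.\;
$\cL'\gets\emptyset$\;
\While{some remaining vote $u$ has remaining weight at least $M/2$ in $B(u,\rho/4)$}{
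add $u$ to $\cL'$ and delete all votes in $B(u,\rho/4)$\;
}
\textbf{Return} $\cL'$.\;
\caption{ClusterVotes}\label{alg:cluster}
\end{algorithm}

\begin{theorem}\label{thm:round}
Under \eqref{eq:invariant}, Algorithms~\ref{alg:sdp} and~\ref{alg:cluster} produce a list $\cL'$ of at most $2/\beta$ vectors, one of which is within $3\rho/8$ of $\hat\ell$.
\end{theorem}

\begin{proof}
Each step deletes weight at least $M/2$, so there are at most $2N/M=2/\beta$ steps. Some vote in $B(\hat\ell,\rho/8)$ is deleted. Otherwise, by Lemma~\ref{lem:votes}, any one of these votes would still satisfy the loop condition at the end. The vector $u$ that causes this deletion is within $\rho/4+\rho/8$ of $\hat\ell$.
\end{proof}

\section{Iterative Contraction}\label{sec:iterate}

The full algorithm repeats the round and halves the radius each time.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
$\cL\gets\{0\}$, $\rho\gets\rho_0$\;
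\While{$\rho\ge100\sigma/\eta$}{
compute $\cL'$ from $(\cL,\rho)$ by Algorithms~\ref{alg:sdp} and~\ref{alg:cluster}\;
round all coordinates in $\cL'$ to the nearest multiple of $\rho/(8d)$\;
$\cL\gets\cL'$, $\rho\gets\rho/2$\;
}
\textbf{Return} $\cL$.\;
\caption{ListDecode}\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that at every test of the loop condition, $|\cL|\le2/\beta$ and some element of $\cL$ is within $\rho$ of $\hat\ell$. This holds at the start. Rounding moves a vector by at most $\rho/8$, so Theorem~\ref{thm:round} preserves the claim. The loop ends with $\rho<100\sigma/\eta$ after at most $\log_2(1+\rho_0/\sigma)$ rounds. Each round solves one SDP. Appendix~\ref{app:num} checks that the ellipsoid method does this in the stated time.
\end{proof}

\section{The Exchange Argument}\label{sec:exchange}

We compare the solution of the SDP with two other feasible solutions.

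\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Both terms of $\cost_i$ are nonnegative. The zero solution has value $12\sigma^2N$. Hence $\sigma^2M\,\pE[1]\le12\sigma^2N+\sigma^2M$, which gives the first bound.

Now modify the solution in two steps. First replace each $\pE_c$ by the functional
\[
f\longmapsto\pE_c\bigl[f|_{w_i=0\text{ for all }i\in S}\bigr].
\]
This is again a pseudoexpectation on $B(c,\rho)$, since the substitution respects products, fixes $\ell$ and does not raise degrees. Then add to $\pE_{c^*}$ the evaluation at $(w,\ell)=(\mathbf 1_S,\hat\ell)$.

The total mass has grown by $1$. For $i\notin S$, neither $\pE[w_i]$ nor $\cost_i$ has changed. For $i\in S$, they have become $1$ and $r_i(\hat\ell)^2$. So the new solution is feasible. The old one was within $\sigma^2M$ of the optimum, and therefore its costs satisfy
\[
\sum_{i\in S}\cost_i\le\sigma^2M+\sum_{i\in S}r_i(\hat\ell)^2+\sigma^2M\le3\sigma^2M.
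\]
The penalty terms on the left give $\sum_{i\in S}(1-\pE[w_i])\le M/4$, which is the second bound. For the third, use $\iprod{X_i,\ell-\hat\ell}=r_i(\hat\ell)-r_i(\ell)$ and the identity $(a-b)^2=2a^2+2b^2-(a+b)^2$:
\[
\sum_{i\in S}\pE\bigl[w_i\iprod{X_i,\ell-\hat\ell}^2\bigr]
\le2\sum_{i\in S}\pE[w_i]\,r_i(\hat\ell)^2+2\sum_{i\in S}\pE\bigl[w_ir_i(\ell)^2\bigr]
\le2\sigma^2M+6\sigma^2M.\qedhere
\]
\end{proof}

\section{Rounding by Votes}\label{sec:round}

We apply anticoncentration to each ball at its own scale. The inequality is weaker for a ball far from $\hat\ell$, but the votes cast in that ball are also farther from $\hat\ell$, and the two effects cancel.

\begin{proof}[Proof of Lemma~\ref{lem:votes}]
Fix $c\in\cL$. For every vote $u_{ic}$ and every $a\in\R^d$,
\begin{equation}\label{eq:jensen}
p_{ic}\norm{u_{ic}-a}^2\le\pE_c\bigl[w_i\norm{\ell-a}^2\bigr],
\end{equation}
because the difference of the two sides is $\pE_c[w_i\norm{\ell-u_{ic}}^2]\ge0$. Taking $a=c$ shows that $u_{ic}\in B(c,\rho)$.

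Put $R^2=2\rho^2+2\norm{c-\hat\ell}^2$ and $v=(\ell-\hat\ell)/R$. The parallelogram law gives
\[
R^2\,(1-\norm v^2)=2\bigl(\rho^2-\norm{\ell-c}^2\bigr)+\norm{\ell+\hat\ell-2c}^2 .
\]
Thus, in the variables $(w,v)$, the functional $\pE_c$ is a degree-$D$ pseudoexpectation on $B(0,1)$.

Call the vote $u_{ic}$ \emph{bad} if $i\in S$ and its distance $t$ from $\hat\ell$ exceeds $\rho/8$. In that case $\rho<8t$ and $\norm{c-\hat\ell}\le\rho+t<9t$, so $R^2<290\,t^2$. Let $b_c$ be the total weight of the bad votes with second index $c$. Applying \eqref{eq:jensen} with $a=\hat\ell$, and then \eqref{eq:anti} together with $R^2\ge2\rho^2$, we get
\[
\frac{b_c}{290}\le\sum_{i\in S}\pE_c\bigl[w_i\norm v^2\bigr]
\le\frac1{2\eta^2\rho^2}\sum_{i\in S}\pE_c\bigl[w_i\iprod{X_i,\ell-\hat\ell}^2\bigr]+\tau M\,\pE_c[1].
\]
The right side does not involve $R$. Sum over $c$, and use Lemma~\ref{lem:exchange} and $\eta\rho\ge100\sigma$:
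\[
\sum_{c\in\cL}b_c\le290\Bigl(\frac{4\sigma^2}{\eta^2\rho^2}+\frac{13\tau}\beta\Bigr)M
\le290\,(4+1.3)\,10^{-4}M<\frac M4 .
\]
By Lemma~\ref{lem:exchange} the votes of the inliers have weight at least $3M/4$. So those that are not bad have weight at least $M/2$.
\end{proof}

\section{Certifying Anticoncentration}\label{sec:anti}

It remains to derive Definition~\ref{def:anti} from the moment condition \eqref{eq:moments}. We begin with a quantitative form of the sufficient condition in \cite[Theorem 8.3]{RY19}, which applies to any distribution $\cD$.

\begin{lemma}[From moments to certificates]\label{lem:transfer}
Let $K\ge1$, and let $D\ge2K+4$ be even. Let $Q(z)=\sum_{k=0}^Ka_kz^k$ satisfy $Q(z)\ge\max(0,1-z^2/\eta^2)$ for all real $z$. Suppose that every degree-$D$ pseudoexpectation on $B(0,1)$ satisfies
\begin{equation}\label{eq:population}
\pE\bigl[\norm v^2\,\E_{X\sim\cD}\,Q(\iprod{X,v})\bigr]\le\tau_0\,\pE[1].
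\end{equation}
Then any points satisfying \eqref{eq:moments} are $(\eta,\ \tau_0+\varepsilon\sum_k|a_k|,\ D)$-anticoncentrated.
\end{lemma}

\begin{proof}
With $z_i=\iprod{X_i,v}$ we have the identity
\begin{multline*}
\frac{w_iz_i^2}{\eta^2}+\norm v^2Q(z_i)-w_i\norm v^2\\
=w_i\norm v^2\Bigl(Q(z_i)-1+\frac{z_i^2}{\eta^2}\Bigr)+(1-w_i)\norm v^2Q(z_i)+\frac{w_iz_i^2}{\eta^2}\,(1-\norm v^2).
\end{multline*}
By Fact~\ref{fact:uni}, the first two terms on the right are sums of squares of polynomials of degree at most $K+2$. So all three terms have nonnegative pseudoexpectation. Summing over $S$, we see that it suffices to bound $\E_{i\in S}\,\pE[\norm v^2Q(z_i)]$ by $(\tau_0+\varepsilon\sum_k|a_k|)\,\pE[1]$.

By \eqref{eq:moments}, this average differs from the left side of \eqref{eq:population} by at most $\varepsilon\sum_k|a_k|\,\norm{\pE[\norm v^2v^{\otimes k}]}_2$. Cauchy--Schwarz in each entry, followed by the ball constraint, gives
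\[
\bigl\lVert\pE[\norm v^2v^{\otimes k}]\bigr\rVert_2^2\le\pE[1]\;\pE\bigl[\norm v^{2k+4}\bigr]\le\pE[1]^2.\qedhere
\]
\end{proof}

\subsection{The Gaussian Distribution}

\begin{lemma}\label{lem:gauss}
Let $0<\eta\le1$, and let $m$ be the least even integer with $m\ge3/\eta^2$. Points that satisfy \eqref{eq:moments} with $\cD=\cN(0,I_d)$, $K=2m$ and $\varepsilon=\eta e^{-1/\eta}$ are $(\eta,5\eta,4m+4)$-anticoncentrated.
\end{lemma}

\begin{proof}
Consider the Fej\'er kernel and its Taylor polynomials,
\[
F(t)=\frac{2(1-\cos t)}{t^2},\qquad P_n(t)=\sum_{j=0}^n\frac{2(-1)^jt^{2j}}{(2j+2)!}.
\]
We have $F\ge0$ and $\int_\R F=2\pi$. The Taylor polynomials of the cosine lie alternately above and below it on all of $\R$. Hence $P_n\ge F$ for even $n$, and $P_n\le F$ for odd $n$. The cases $n=1$, $m-1$ and $m$ give
\[
\max(0,\,1-t^2)\le F(t)\le P_m(t)\le F(t)+\frac{t^{2m}}{(2m)!}.
\]
We apply Lemma~\ref{lem:transfer} to $Q(z)=P_m(z/\eta)$. Its coefficients satisfy $\sum_k|a_k|\le e^{1/\eta}$, so it is enough to prove \eqref{eq:population} with $\tau_0=4\eta$.

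Let $G\sim\cN(0,1)$ and $0<s\le1$. The density of $sG/\eta$ is at most $\eta/(s\sqrt{2\pi})$, and $\E\,G^{2m}=(2m)!/(2^mm!)$. Therefore
\[
s^2\,\E\,Q(sG)\le\sqrt{2\pi}\,s\eta+\frac1{m!\,(2\eta^2)^m}
\le3\eta+\Bigl(\frac e{2m\eta^2}\Bigr)^m\le3\eta+2^{-m}\le4\eta .
\]
Since $Q$ is even, the left side equals $h(s^2)$ for a polynomial $h$ of odd degree $m+1$. By Fact~\ref{fact:uni}, $4\eta-h(x)=xA(x)+(1-x)A'(x)$, where $A$ and $A'$ are sums of squares of polynomials of degree at most $m/2$. Substituting $x=\norm v^2$ gives $\pE[h(\norm v^2)]\le4\eta\,\pE[1]$. This is \eqref{eq:population}, because $\iprod{X,v}$ is distributed as $\norm vG$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Apply Lemma~\ref{lem:gauss} and Theorem~\ref{thm:main} with $\eta=10^{-5}\beta/5$. For independent Gaussian inliers, the left side of \eqref{eq:moments} has mean square at most $\E\norm X^{2k}/(\beta N)\le(d+2k)^k/(\beta N)$. By Markov's inequality and a union bound, \eqref{eq:moments} holds with probability $0.99$ once $\beta N\ge100K(d+2K)^K/\varepsilon^2$.
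\end{proof}

\appendix

\section{Numerical Accuracy}\label{app:num}

We take all inputs to be rational, and use the ellipsoid method in the following form \cite{GLS88}. Suppose that the feasible region of a rational SDP lies in a ball of radius $2^b$ around the origin and contains a ball of radius $2^{-b}$ around a given rational point. Then a feasible point whose value is within $\delta$ of the optimum can be found in time polynomial in $b$, $\log(1/\delta)$ and the encoding length. (An almost feasible point is made feasible by moving it slightly towards the given point.)

First, $N\ge d$. Otherwise some unit vector $v$ is orthogonal to all the inliers, and evaluation at $(\mathbf 1_S,v)$ violates \eqref{eq:anti}. Also $|\cL|\le2/\beta\le2N$. So the program in Algorithm~\ref{alg:sdp} has size $N^{O(D)}$.

Represent $\pE_c$ by its values on the reduced monomials in $w$ and $v=(\ell-c)/\rho$. Add the constraint $\pE[1]\le12/\beta$. This does not change the optimum, since a solution that violates it is worse than the zero solution.

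\emph{Outer ball.} For a monomial $q$ of degree at most $D/2$, removing one variable at a time shows that $\pE_c[q^2]\le\pE_c[1]$. By Cauchy--Schwarz, every coordinate of a feasible point is then at most $12/\beta$ in absolute value.

\emph{Inner ball.} Let each $\pE_c$ be $1/|\cL|$ times the expectation under the uniform distribution on $\{0,1\}^N\times[-1/d,1/d]^d$. The linear constraints hold with slack at least $1/2$. The matrices in the semidefinite constraints are positive definite and rational, with encoding length $N^{O(D)}$. Their least eigenvalues are therefore at least $2^{-N^{O(D)}}$, and we can take $b=N^{O(D)}$.

Finally, every vote lies in the ball in which it is cast. Hence all centers in all rounds have norm at most $\frac98(\rho_0+\rho_0/2+\cdots)<3\rho_0$. After the rounding step of Algorithm~\ref{alg:main}, their bit length is bounded by a fixed polynomial in that of the input. Taking $\delta=\sigma^2M$ gives the running time in Theorem~\ref{thm:main}.

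\end{document}
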